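# The Price of a Convex Constraint in Nonconvex Low Rank Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The problem $\min_{U\in\mathbb R^{n\times r}}f(UU^T)$ is not locally strongly convex, because its solutions can be rotated. Li and Lin removed the rotations by requiring an $r\times r$ block of $U$ to be positive definite. They obtained an accelerated rate, with an extra factor $\sqrt{nr}$. We ask whether some other convex constraint is cheaper, and prove that none is. On every fixed convex set containing a factor of each positive semidefinite matrix of rank $r$, the problem has local condition number $\Omega(nr)$ at a random well-conditioned solution. No fixed preconditioner helps, and the positive definite block constraint attains this order. We also prove that restarted Nesterov acceleration alternating between two fixed constraints needs $\Omega(\min\{L/\mu,\sqrt{nrL/\mu}\})$ iterations on some $\mu$-strongly convex and $L$-smooth $f$, under every restart schedule.

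## 1 Introduction

Many estimation tasks in machine learning and statistics seek a low rank positive semidefinite matrix. Let $f$ be a $\mu$-strongly convex and $L$-smooth function whose minimizer $X^*\succeq0$ has rank $r$, and let $\kappa=L/\mu$. When $n$ is large, one usually follows Burer and Monteiro [5] and solves
$$\min_{U\in\mathbb R^{n\times r}} g(U)=f(UU^T).\tag{1.1}$$
Since $g(UR)=g(U)$ for orthogonal $R$, the minimizers are not isolated when $r\ge2$. A natural remedy is to choose a convex set $\Omega$ that cuts across the rotations and to solve
$$\min_{U\in\Omega} g(U).\tag{1.2}$$
Li and Lin [15] took $\Omega_S=\{U:U_S\succeq\epsilon\,\mathrm{Id}\}$, where $U_S$ consists of $r$ selected rows. Problem (1.2) is then locally strongly convex, and Nesterov's method applies. For well-conditioned $X^*$, their complexity is $O(\sqrt{nr\kappa}\log\frac1\varepsilon)$, against $O(\kappa\log\frac1\varepsilon)$ for gradient descent.

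The factor $\sqrt{nr}$ seems to come from using only $r$ of the $n$ rows. A convex constraint could use every row, with different conditions on different columns. This suggests the following question: *among all convex constraints that remove the rotations, which one makes (1.2) best conditioned?*

### 1.1 Related Work

Earlier work treats the rotations in two ways.

(1) *Fixing a particular constraint.* Lower triangular factors are standard in factor analysis [12] and provide coordinates on matrices of fixed rank [20]. Li and Lin analyzed $\Omega_S$ through a perturbation bound for the polar decomposition and a subset selection bound of Avron and Boutsidis [3]. Cui and Xu [6] observed an ill-conditioned Hessian in a one-factor model with one loading fixed. Dewaele and Vannieuwenhoven [9] developed a general framework for attributing ill-conditioning to constraints.

(2) *Following the solution or the iterate.* Bhojanapalli et al. [4] analyzed gradient descent modulo rotations. Luo and García Trillos [16] proved local geodesic strong convexity on the quotient manifold. Cui and Xu [7] obtained local strong convexity from a quadratic penalty built from the unknown solution. These curvature bounds do not depend on $n$, but they give no convex set that can be written down in advance.

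We know of no earlier lower bound that covers all convex constraints. Li and Lin also asked whether the dependence of their own complexity on $n$ is tight [15, Section 9].

### 1.2 Our Contributions

1. Every fixed convex constraint that loses no low rank matrix costs a factor $\Omega(nr)$ in curvature at a random solution (Theorem 1). No fixed preconditioner removes this cost (Corollary 2).
2. The constraint of Li and Lin costs $O(nr)$, whatever the spectrum of $X^*$, so it is optimal up to a constant (Theorem 3). Even the best set $S$, chosen with knowledge of $X^*$, costs $\Omega(n/\log(n/r))$ (Theorem 4).
3. Alternating between two constraints does not give dimension-free acceleration (Theorem 5). For fixed index sets and $\kappa\ge nr$, the factor $\sqrt{nr\kappa}$ in [15] is tight.

These are lower bounds for the reformulation (1.2) and for the alternating method. They are not oracle lower bounds for (1.1).

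### 1.3 Notations and Assumptions

Throughout, $r\ge2$ and $n\ge4r$. The letter $c$ denotes positive absolute constants, which we do not optimize. A unit matrix has Frobenius norm one, and $P_{\mathcal S}$ is the orthogonal projector onto a subspace $\mathcal S$. The relation $A\succeq0$ includes symmetry. We write $\Gamma=[\gamma_1,\dots,\gamma_r]$ for an $n\times r$ matrix with independent standard Gaussian entries.

Let $\pi(U)=UU^T$, and call $U$ a *factor* of $\pi(U)$. The positive semidefinite matrices of rank $r$ form a manifold $\mathcal M$ of dimension $d=nr-\binom r2$. If $U$ has rank $r$, the derivative $H\mapsto UH^T+HU^T$ of $\pi$ has kernel
$$\mathcal V_U=\{UA:A^T=-A\},\qquad \dim\mathcal V_U=\tbinom r2 .$$

#### 1.3.1 Assumptions

**Definition 1.** A closed convex set $\Omega\subseteq\mathbb R^{n\times r}$ is an *exact constraint* if its affine hull $\mathcal L$ contains a factor of every positive semidefinite matrix of rank at most $r$.

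By compactness, it suffices to have factors for a dense subset of $\mathcal M$. An exact constraint has $0\in\mathcal L$, so $\mathcal L$ is a linear space, and $\dim\mathcal L\ge d$. We call $\Omega$ *minimal* if $\dim\mathcal L=d$, and we write $\mathcal N=\mathcal L^\perp$.

Here are three kinds of minimal exact constraints.

- The sets $\Omega_S$, and the *polar constraints* $\Omega_W=\{U:W^TU\succeq0\}$, where $W\in\mathbb R^{n\times r}$ and $W^TW=\mathrm{Id}$.
- The space in which column $j$ is orthogonal to an arbitrary subspace of dimension $j-1$, for each $j$. A suitable rotation is built column by column, starting from the last. Lower triangular factors are a special case.
- The space in which the first $r-1$ rows have the form $[u,A]$ with $A^T=-A$. Indeed, a spectrum $\lambda_1\ge\dots\ge\lambda_{r-1}\ge0$ is interlaced by $(\lambda_2,\lambda_2,\lambda_4,\lambda_4,\dots)$, completed by $0$ if needed. By the converse interlacing theorem, every positive semidefinite matrix of order $r-1$ therefore has the form $uu^T+AA^T$.

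The class is thus varied, and our proof uses no description of it.

**Definition 2.** A *random target* is a random $X^*\in\mathcal M$ that has a density on $\mathcal M$ and whose column space $F$ is uniformly distributed.

One example is $\Gamma\Gamma^T$, as in the regression experiments of [15]. The nonzero eigenvalues of a random target may also be arbitrarily close to one.

**Definition 3.** The *distortion* of $\Omega$ at $U\in\Omega$ is
$$D_\Omega(U)=\limsup_{V\to U,\ V\in\Omega\setminus\{U\}}\ \frac{\|V-U\|_F}{\min_{R^TR=\mathrm{Id}}\|V-UR\|_F}\in[1,\infty].$$

This is the best local constant in the key inequality of [15, Lemma 2].

#### 1.3.2 Probabilistic tools

**Lemma 1.**

(a) [8] For $s\ge0$, $\mathbb P(\sigma_r(\Gamma)<\sqrt n-\sqrt r-s)\le e^{-s^2/2}$.

(b) [17] Suppose that each increment of a martingale $M_0,\dots,M_m$ lies, given the past, in an interval of length $a$. Then $\mathbb P(M_m\le M_0-s)\le e^{-2s^2/(ma^2)}$ for $s\ge0$.

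(c) [18] The column space $F$ of $\Gamma$ is uniform and independent of $\Gamma^T\Gamma$. For fixed $W$ as above, $B=W^TP_FW$ has density proportional to $\det(B)^{-1/2}\det(\mathrm{Id}-B)^b$ on $0\prec B\prec\mathrm{Id}$, where $b=(n-2r-1)/2$.

## 2 The Curvature on a Convex Constraint

We first explain why the distortion governs (1.2). Suppose that $\nabla f(X^*)=0$ and that $U\in\Omega$ is a factor of $X^*$. Let $\mu_g$ be the supremum of all $m$ such that $g(V)\ge g(U)+\frac m2\|V-U\|_F^2$ for all $V\in\Omega$ near $U$. With $\rho=\min_R\|V-UR\|_F$, we have
$$(2\sqrt2-2)\,\sigma_r^2(U)\rho^2\le\|VV^T-UU^T\|_F^2\le(\|U\|_2+\|V\|_2)^2\rho^2 .$$
The first inequality is due to Tu et al. [23]. It follows that
$$\frac{0.8\,\mu\,\sigma_r(X^*)}{D_\Omega(U)^2}\le\mu_g\le\frac{4L\|X^*\|_2}{D_\Omega(U)^2}.\tag{2.1}$$
The curvature of $g$ along the direction $U\in\mathcal L$ is at least $4\mu\sigma_r(X^*)$. Hence, when $f$ and $X^*$ are well-conditioned, $D_\Omega(U)^2$ is the local condition number of (1.2) up to constants. The upper bound in (2.1) also applies to $g+h$ for any penalty $h$ that vanishes on $\Omega$.

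The next lemma shows that only minimal constraints need to be considered. Its proof is in Appendix A.

**Lemma 2.** Let $\Omega$ be exact. For almost every $X\in\mathcal M$, every factor $U\in\Omega$ of $X$ satisfies the following.

(a) If $\Omega$ is minimal, then $U$ is in the relative interior of $\Omega$ and $\mathcal L\cap\mathcal V_U=\{0\}$.

(b) If $\Omega$ is not minimal, then $D_\Omega(U)=\infty$.

We call a factor as in (a) *regular*. Its distortion has a lower bound that depends only on its column space.

**Lemma 3.** Let $U$ be a regular factor with column space $F$. Then
$$\frac1{D_\Omega(U)}=\min_{H\in\mathcal L}\operatorname{dist}(H,\mathcal V_U)=\min_{V\in\mathcal V_U}\|P_{\mathcal N}V\|_F\ \le\ \beta(F):=\min_{Z\in\mathcal N}\|P_FZ\|_F,$$
where all minima are over unit matrices.

*Proof.* The orbit $\{UR\}$ is a compact smooth manifold with tangent space $\mathcal V_U$ at $U$. Its distance from $U+H$ is therefore $\operatorname{dist}(H,\mathcal V_U)+O(\|H\|_F^2)$, which gives the first equality. The first two minima both equal the sine of the smallest angle between $\mathcal L$ and $\mathcal V_U$.

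Since $\dim\mathcal N=\dim\mathcal V_U$, the map $P_{\mathcal N}:\mathcal V_U\to\mathcal N$ and its adjoint have the same smallest singular value. Finally, every matrix in $\mathcal V_U$ has its columns in $F$, so $\|P_{\mathcal V_U}Z\|_F\le\|P_FZ\|_F$. ∎

A fixed unit $Z$ has $\mathbb E\|P_FZ\|_F^2=r/n$. This alone gives $D_\Omega^2\gtrsim n/r$. The remaining factor $r^2$ comes from exactness.

## 3 The Lower Bound for All Exact Constraints

In Lemmas 4–6, $\Omega$ is minimal and exact. The idea is as follows. Because $\mathcal L$ must also factor matrices of rank below $r$, there are elements of $\mathcal N$ annihilated by all but a few columns of $\Gamma$. Different choices of these few columns give strongly correlated elements. Averaging them reduces $\|\Gamma^TZ\|_F$ much more than it reduces $\|Z\|_F$.

For $0\le k\le r$ and $G\in\mathbb R^{n\times(r-k)}$, define $T_G:\mathcal N\to\mathbb R^{(r-k)\times r}$ by $T_GZ=G^TZ$. Let $\nu_k$ be the minimum of $\dim\ker T_G$ over $G$. It is attained outside a proper algebraic set.

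**Lemma 4.** We have $\nu_0=0$ and $\nu_k-\nu_{k-1}\le k$ for $1\le k\le r$. Moreover,
$$\binom k2\le\nu_k\le\binom{k+1}2 .$$

*Proof.* Let $j=r-k$, and fix $G$ of full column rank with $\dim\ker T_G=\nu_k$. The orthogonal complement of the image of $T_G$ is
$$\mathcal C=\{C\in\mathbb R^{j\times r}:GC\in\mathcal L\}.$$
The proof has two steps.

Step 1. For each $j\times j$ matrix $Y\succeq0$, the matrix $GYG^T$ has a factor in $\mathcal L$. This factor has the form $GC$ with $CC^T=Y$. So $C\mapsto CC^T$ maps $\mathcal C$ onto the positive semidefinite cone, and $\dim\mathcal C\ge\binom{j+1}2$. Therefore
$$\nu_k=\binom r2-jr+\dim\mathcal C\ge\binom k2 .$$

Step 2. We use a classical argument from the theory of matrix spaces of bounded rank [11]. Let $Z\in\ker T_G$ and $\Delta\in\mathbb R^{n\times j}$. The rank of $T_{G+t\Delta}$ is constant for small $t$, so there is a smooth curve $Z(t)\in\ker T_{G+t\Delta}$ with $Z(0)=Z$. Differentiating gives $\Delta^TZ=-G^TZ'(0)$, which is orthogonal to $\mathcal C$.

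Choose $C\in\mathcal C$ with $CC^T=\mathrm{Id}$. Then $\langle\Delta,ZC^T\rangle=0$ for every $\Delta$, so $ZC^T=0$. Thus the rows of all $Z\in\ker T_G$ lie in the same $k$-dimensional space $\ker C$.

For $k=0$ this gives $\nu_0=0$. For $k\ge1$, appending a column to $G$ imposes at most $k$ linear conditions on $\ker T_G$. Hence $\nu_k-\nu_{k-1}\le k$, and summing gives the upper bound. ∎

Now define linear maps on the Euclidean space $\mathcal N$ by
$$T_iZ=Z^T\gamma_i,\qquad Q=\sum_{i=1}^rT_i^*T_i,$$
so that $\langle Z,QZ\rangle=\|\Gamma^TZ\|_F^2$. For $I\subseteq\{1,\dots,r\}$, let $P_I$ be the orthogonal projector of $\mathcal N$ onto $\bigcap_{i\notin I}\ker T_i$. It depends only on the columns outside $I$, and it has rank $\nu_{|I|}$ almost surely.

**Lemma 5.** Let $1\le k\le r$, and let $\bar P$ be the average of $P_I$ over all sets $I$ of size $k$. Then
$$\lambda_{\min}(Q)\operatorname{tr}(\bar P^2)\le\frac kr\operatorname{tr}(\bar PQ).$$

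*Proof.* We have $T_iP_I=0$ unless $i\in I$, and a fraction $k/r$ of the sets contain $i$. By the Cauchy–Schwarz inequality,
$$\|T_i\bar P\|_F^2\le\frac kr\operatorname*{avg}_I\|T_iP_I\|_F^2 .$$
Summing over $i$ gives $\operatorname{tr}(\bar PQ\bar P)\le\frac kr\operatorname{tr}(\bar PQ)$. ∎

**Lemma 6.** For every integer $k\ge2$,
$$\mathbb P\big(\lambda_{\min}(Q)>160k^2/r\big)\le3e^{-k/14400}.$$

*Proof.* The proof has four steps. In the first three, we assume $k\le r$.

Step 1. Fix sets $I,J$ of size $k$, and let $Y=\operatorname{tr}(P_IP_J)\ge0$. Condition on the columns outside $I\cup J$. Then $P_I$ is a function of the columns indexed by $J\setminus I$, and $P_J$ is the same function of the columns indexed by $I\setminus J$. So the two projectors are conditionally independent and identically distributed.

Their common conditional mean $M$ has trace $\nu_k$. Its range lies in the range of $P_{I\cup J}$, which the conditioning has fixed. By Lemma 4,
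$$\operatorname{rank}M\le k(2k+1)\le10\binom k2\le10\nu_k.$$
Hence the conditional mean of $Y$ is
$$\operatorname{tr}(M^2)\ge\frac{(\operatorname{tr}M)^2}{\operatorname{rank}M}\ge\frac{\nu_k}{10}.$$

Step 2. For $l\in J\setminus I$, the variable $Y_l=\operatorname{tr}(P_{I\cup\{l\}}P_J)$ does not depend on $\gamma_l$. Since $P_{I\cup\{l\}}-P_I$ is a projector, Lemma 4 gives
$$0\le Y_l-Y\le\nu_{k+1}-\nu_k\le k+1\quad\text{almost surely}.$$
The symmetric statement holds for $l\in I\setminus J$.

Reveal these at most $2k$ columns one at a time. Each increment of the Doob martingale of $Y$ lies, given the past, in an interval of length $k+1$. Since $\nu_k/(k+1)\ge k/6$, Lemma 1(b) gives
$$\mathbb P\Big(Y<\frac{\nu_k}{20}\Big)\le\exp\Big(-\frac{\nu_k^2}{400k(k+1)^2}\Big)\le e^{-k/14400}.$$
By Markov's inequality, the probability that more than half of the pairs $(I,J)$ have $Y<\nu_k/20$ is at most twice this bound. As $\operatorname{tr}(\bar P^2)$ is the average of $Y$ over all pairs,
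$$\mathbb P\big(\operatorname{tr}(\bar P^2)<\nu_k/40\big)\le2e^{-k/14400}.\tag{3.1}$$

Step 3. Let $\Sigma\succeq0$ have trace one. It is a convex combination of rank one projectors, so Jensen's inequality gives
$$\mathbb E\,e^{\gamma_i^T\Sigma\gamma_i/4}\le\mathbb E\,e^{\chi_1^2/4}=\sqrt2 .\tag{3.2}$$
Let $\{Z_a\}$ be an orthonormal basis of the range of $P_I$, and set $\Sigma_I=\nu_k^{-1}\sum_aZ_aZ_a^T$. This matrix has trace one and is independent of the columns indexed by $I$. Moreover,
$$\operatorname{tr}(P_IQ)=\nu_k\sum_{i\in I}\gamma_i^T\Sigma_I\gamma_i.$$
By (3.2) and Jensen's inequality for the average over $I$, we get $\mathbb E\exp\big(\operatorname{tr}(\bar PQ)/(4\nu_k)\big)\le2^{k/2}$. Therefore
$$\mathbb P\big(\operatorname{tr}(\bar PQ)>4k\nu_k\big)\le2^{k/2}e^{-k}\le e^{-k/2}.\tag{3.3}$$

Step 4. For $k\le r$, combine (3.1), (3.3) and Lemma 5. For $k>r$, fix a unit $Z\in\mathcal N$ and apply (3.2) to $\Sigma=ZZ^T$. This gives $\mathbb P(\|\Gamma^TZ\|_F^2>4k)\le2^{r/2}e^{-k}\le e^{-k/2}$, and $4k\le160k^2/r$. ∎

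We can now prove the main result.

**Theorem 1.** Let $\Omega$ be any exact constraint, let $X^*$ be a random target, and let $0<\delta<1$. With probability at least $1-\delta$, every factor $U\in\Omega$ of $X^*$ satisfies
$$D_\Omega(U)^2\ge t_\delta^2:=\frac{c\,nr}{\log^2(2/\delta)}.$$

*Proof.* By Lemma 2, we may assume that $\Omega$ is minimal and that all the factors are regular. By Lemma 3, it then suffices to show
$$\mathbb P\big(\beta(F)>1/t_\delta\big)\le\delta .\tag{3.4}$$
This concerns only $F$, so we may take $F$ to be the column space of $\Gamma$. Then $\lambda_{\min}(Q)\ge\sigma_r^2(\Gamma)\beta(F)^2$.

By Lemma 1, the event $\sigma_r(\Gamma)\ge\sqrt n/4$ is independent of $F$ and has probability at least $1-e^{-n/32}>1/5$. Lemma 6 therefore gives
$$\mathbb P\Big(\beta(F)^2>\frac{2560k^2}{nr}\Big)\le15e^{-k/14400}.$$
Taking $k=\lceil14400\log(15/\delta)\rceil$ proves (3.4). ∎

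By a union bound, choosing the best of $m$ fixed constraints after seeing $X^*$ only replaces $\log(2/\delta)$ by $\log(2m/\delta)$.

### 3.1 Fixed Preconditioners

A linear change of variables on $\mathcal L$ replaces the Frobenius norm by another norm $|\cdot|$. The corresponding distortion is
$$\widetilde D(U)=\frac{\max_H\rho_U(H)}{\min_H\rho_U(H)},\qquad \rho_U(H)=\frac{\operatorname{dist}(H,\mathcal V_U)}{|H|},\quad H\in\mathcal L\setminus\{0\}.$$
For the Frobenius norm, the maximum is $\rho_U(U)=1$, and we recover $D_\Omega(U)$.

**Corollary 2.** Let $\Omega$ be minimal and exact, and fix any norm on $\mathcal L$. With probability at least $1-\delta-2e^{-n/10}$, every factor $U\in\Omega$ of a random target has $\widetilde D(U)\ge t_\delta/2$.

*Proof.* For a unit vector $h$, the product of $\|P_Fh\|^2$ and an independent $\chi_n^2$ variable has the law $\chi_r^2$. Jensen's inequality gives $\mathbb E e^{n\|P_Fh\|^2/4}\le2^{r/2}$. By convexity, the same holds for a unit matrix $H$. Hence
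$$\mathbb P(\|P_FH\|_F^2>3/4)\le2^{r/2}e^{-3n/16}\le e^{-n/10}.\tag{3.5}$$

Let $\mathcal E$ be the set of targets that satisfy $\beta(F)\le1/t_\delta$ and have a regular factor $U$ with $\widetilde D(U)<t_\delta/2$. On $\mathcal E$, choose measurably such a $U$ and a unit $H\in\mathcal L$ with $\operatorname{dist}(H,\mathcal V_U)\le1/t_\delta$. For two targets in $\mathcal E$,
$$\frac{t_\delta^2}4>\frac{\rho_U(H')}{\rho_U(H)}\cdot\frac{\rho_{U'}(H)}{\rho_{U'}(H')}\ge t_\delta^2\operatorname{dist}(H',\mathcal V_U)\operatorname{dist}(H,\mathcal V_{U'}).$$
One of these distances is below $1/2$, so $\|P_FH'\|_F^2>3/4$ or $\|P_{F'}H\|_F^2>3/4$. Drawing the two targets independently and using (3.5), we get $\mathbb P(\mathcal E)^2\le2\mathbb P(\mathcal E)e^{-n/10}$. Combine this with (3.4). ∎

## 4 Optimality of the Polar Constraint

Let $\alpha_1\ge\dots\ge\alpha_r$ be the cosines of the principal angles between $F$ and the column space of $W$. If $\alpha_r>0$, the polar decomposition shows that $X^*$ has exactly one factor $U\in\Omega_W$, and that $W^TU\succ0$. The exact law of $\alpha_r$ is given in [1]. We only need an elementary bound, which has the form of Edelman's limit law [10].

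**Theorem 3.** If $\alpha_r>0$, then $U$ is regular and
$$\frac1{\alpha_{r-1}}\le D_{\Omega_W}(U)\le\frac{\sqrt2}{\alpha_r}.\tag{4.1}$$
For a random target and $0<u\le nr/2$,
$$\mathbb P\Big(\alpha_r^2>\frac u{nr}\Big)\ge e^{-u-\sqrt u}.\tag{4.2}$$
In particular, $D_{\Omega_W}(U)^2\le8nr/\delta^2$ with probability at least $1-\delta$.

*Proof.* The proof has three steps.

Step 1. Here $\mathcal N=\{WA:A^T=-A\}$. Let $C=W^TU\succ0$. For skew $A$, we have $P_{\mathcal N}(UA)=\frac12W(CA+AC)$ and $\langle CA,AC\rangle=\operatorname{tr}(A^TCAC)\ge0$. Thus
$$\|P_{\mathcal N}(UA)\|_F^2\ge\tfrac12\|CA\|_F^2\ge\tfrac12\alpha_r^2\|UA\|_F^2 .$$
So $U$ is regular, and Lemma 3 gives the upper bound in (4.1).

Next let $Wx$ and $Wy$ be the unit principal vectors belonging to $\alpha_{r-1}$ and $\alpha_r$. The unit matrix $Z=W(xy^T-yx^T)/\sqrt2\in\mathcal N$ has $\|P_FZ\|_F\le\alpha_{r-1}$. This gives the lower bound.

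Step 2. The eigenvalues of $B=W^TP_FW$ are the $\alpha_i^2$. Substitute $B=t\,\mathrm{Id}+(1-t)B'$ in the density of Lemma 1(c). The Jacobian is $(1-t)^{r(r+1)/2}$, and we obtain
$$\mathbb P(\alpha_r^2>t)=(1-t)^{r(n-r)/2}\ \mathbb E\det\big(\mathrm{Id}+t(B^{-1}-\mathrm{Id})\big)^{-1/2}.\tag{4.3}$$

Step 3. We may assume that $W$ selects the first $r$ rows. Split $\Gamma$ into these rows $\Gamma_1$ and the remaining rows $\Gamma_2$. Then $B^{-1}-\mathrm{Id}=G^TG$ with $G=\Gamma_2\Gamma_1^{-1}$. For an independent standard Gaussian vector $\xi$, the expectation in (4.3) equals $\mathbb Ee^{-t\|G\xi\|^2/2}$.

The number $\|\Gamma_1^{-1}e_1\|^{-1}$ is the distance from one row of $\Gamma_1$ to the span of the others. By rotation invariance, $\|G\xi\|^2$ therefore has the law of $\chi^2_{n-r}\chi^2_r/\chi_1^2$, with independent factors. The identity $\mathbb Ee^{-a/(2\chi_1^2)}=e^{-\sqrt a}$ and Jensen's inequality give
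$$\mathbb P(\alpha_r^2>t)\ge(1-t)^{r(n-r)/2}e^{-\sqrt{tr(n-r)}}.$$
Since $1-t\ge e^{-2t}$ for $0\le t\le1/2$, this proves (4.2). For the last claim, take $u=\delta^2/4$. ∎

Theorems 1 and 3 answer our question. **The smallest median of the squared distortion that an exact constraint can have is $\Theta(nr)$, and the polar constraint attains it.** Here a target with no factor in $\Omega$ is assigned infinite distortion.

### 4.1 Choosing the Index Set from the Solution

In their analysis, Li and Lin select $S$ from an estimate of the solution. Near a regular factor, $\Omega_S$ coincides with a polar constraint, so (4.1) applies. The next result, proved in Appendix B, limits what any selection rule can gain.

**Theorem 4.** For a random target, with probability at least $1-\delta$, every index set $S$ of size $r$ and every factor $U\in\Omega_S$ satisfy
$$D_{\Omega_S}(U)^2\ge\frac{c\,n}{\log(n/(r\delta))}.$$

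## 5 Iteration Complexity with Alternating Constraints

A large condition number does not by itself slow down the method of [15]. That method alternates between two constraints, and a slow direction for one may be fast for the other. We therefore analyze the iteration directly.

Let $\Omega_1,\Omega_2$ be minimal exact constraints in which $X^*$ has regular factors $U_1^*,U_2^*$. By the inverse function theorem, each $X\in\mathcal M$ near $X^*$ has a unique factor in $\Omega_j$ near $U_j^*$.

A *phase* chooses $j\in\{1,2\}$ and sets $U^0=Z^0$ to this factor of the current matrix. Starting from $\theta_0=1$, it then performs any positive number of steps of Nesterov's scheme [19, 22]:
$$\begin{aligned}
V^k&=(1-\theta_k)U^k+\theta_kZ^k, &\quad Z^{k+1}&=\operatorname{Proj}_{\Omega_j}\Big(Z^k-\frac\eta{\theta_k}\nabla g(V^k)\Big),\\
U^{k+1}&=(1-\theta_k)U^k+\theta_kZ^{k+1}, &\quad \frac{1-\theta_{k+1}}{\theta_{k+1}^2}&=\frac1{\theta_k^2},\quad \theta_{k+1}>0.
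\end{aligned}\tag{5.1}$$
A *schedule* is any sequence of phases. Algorithm 1 of [15] alternates phases of equal length, and its step size satisfies $\eta\le1/(38L\|X^*\|_2)$.

Apply (5.1), with no constraint and $\eta=1$, to the scalar function $su^2/2$, starting from $u=1$. After $k$ steps the iterate is a polynomial $q_k(s)$. The following bounds are proved in Appendix C.

**Lemma 7.** For $0\le s\le1$, we have $\max\{-\frac45,\,1-k^2s\}\le q_k(s)\le1$.

**Theorem 5.** Let $D=\min_jD_{\Omega_j}(U_j^*)$ and $L\ge\mu>0$. There is a $\mu$-strongly convex and $L$-smooth quadratic $f$, with minimum value $f(X^*)=0$, that has the following property. For every $0<\eta\le1/(4L\|X^*\|_2)$, there are initializers $X^0\in\mathcal M\setminus\{X^*\}$ arbitrarily close to $X^*$ such that every schedule with
$$N\le\min\Big\{\frac\kappa{200},\ \frac{D\sqrt\kappa}{15}\Big\}$$
steps in total ends at a point $U$ with $g(U)\ge\frac14f(X^0)$.

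*Proof.* The proof has four steps.

Step 1. We construct $f$. Let $\mathcal T$ be the tangent space of $\mathcal M$ at $X^*$, and let $\Phi_j:\mathcal L_j\to\mathcal T$ be the derivative of $\pi$ at $U_j^*$. It is invertible, and
$$\|\Phi_jH\|_F\le2\|X^*\|_2^{1/2}\operatorname{dist}(H,\mathcal V_{U_j^*}).$$
By Lemma 3, there is a unit $E_j\in\mathcal T$ with $\|\Phi_j^*E_j\|_F\le2\|X^*\|_2^{1/2}/D$.

Choose the signs so that $\langle E_1,E_2\rangle\ge0$, and let $E=(E_1+E_2)/\|E_1+E_2\|_F$. Then $a:=\langle E,E_1\rangle=\langle E,E_2\rangle\ge1/\sqrt2$. Define
$$\mathcal AY=LY-(L-\mu)\langle E,Y\rangle E,\qquad f(X)=\tfrac12\langle X-X^*,\mathcal A(X-X^*)\rangle .$$

Step 2. We linearize the method. Near $U_j^*$, projection onto $\Omega_j$ is projection onto $\mathcal L_j$. Use the coordinate $x=\mathcal A^{1/2}\Phi_j(U-U_j^*)\in\mathcal T$. Then $g(U)=\frac12\|x\|_F^2+O(\|x\|_F^3)$, and switching constraints changes $x$ by $O(\|x\|_F^2)$. A phase of $k$ steps on $\Omega_j$ maps $x$ to $q_k(B_j)x+O(\|x\|_F^2)$, where
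$$B_j=\eta\,\mathcal A^{1/2}\Phi_j\Phi_j^*\mathcal A^{1/2},\qquad0\preceq B_j\preceq\mathrm{Id}.$$

Step 3. We show that $E$ is slow for both constraints. Let
$$w_j=\frac{\sqrt\mu}a\,\mathcal A^{-1/2}E_j=E+\frac{E_j-aE}{a\sqrt\kappa}.$$
Then
$$\|w_j-E\|_F^2\le\frac1\kappa,\qquad\langle w_j,B_jw_j\rangle=\frac{\eta\mu}{a^2}\|\Phi_j^*E_j\|_F^2\le\frac2{\kappa D^2}.$$
By Lemma 7, the operator $C=\mathrm{Id}-q_k(B_j)$ satisfies
$$0\preceq C\preceq k^2B_j,\qquad C\preceq2\,\mathrm{Id},\qquad C\preceq5\big(\mathrm{Id}-q_k(B_j)^2\big).\tag{5.2}$$
Consequently,
$$\langle E,CE\rangle\le2\langle w_j,Cw_j\rangle+4\|w_j-E\|_F^2\le\frac4\kappa\Big(1+\frac{k^2}{D^2}\Big).\tag{5.3}$$

Step 4. Consider a schedule with phase lengths $k_1+\dots+k_m=N$ and corresponding operators $C_1,\dots,C_m$. Let $x_0=E$ and $x_i=(\mathrm{Id}-C_i)x_{i-1}$. The last inequality in (5.2) telescopes to $\sum_i\langle x_{i-1},C_ix_{i-1}\rangle\le5$. By the Cauchy–Schwarz inequality and (5.3),
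$$1-\langle E,x_m\rangle=\sum_i\langle E,C_ix_{i-1}\rangle\le\Big(5\sum_i\langle E,C_iE\rangle\Big)^{1/2}\le\Big(\frac{20N}\kappa+\frac{20N^2}{\kappa D^2}\Big)^{1/2}<0.44 .$$
Hence $\|x_m\|_F^2>0.31$.

Now start the actual method at $X^0=X^*+\tau E+O(\tau^2)\in\mathcal M$. By Step 2, $g(U)/f(X^0)\to\|x_m\|_F^2$ as $\tau\to0$. Only finitely many schedules have the allowed length, so every sufficiently small $\tau>0$ works for all of them. ∎

### 5.1 Comparison to the Known Upper Bounds

Take $X^*=\Gamma\Gamma^T$ and a fixed failure probability. Then $X^*$ has bounded condition number on its range. For a fixed index set, (4.2) gives
$$\sigma_r(U_S^*)\ge\alpha_r\,\sigma_r(U^*)\gtrsim\sigma_r(U^*)/\sqrt{nr}.$$
So the bound of [15] is $O(\sqrt{nr\kappa}\log\frac1\varepsilon)$. Table 1 compares it with Theorem 5, with $D$ bounded by Theorem 1 or Theorem 4.

**Table 1.** Local complexity for the worst $f$, up to constants. Upper bounds omit the factor $\log\frac1\varepsilon$. Lower bounds are for reducing the objective by a factor of four.

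| Method | Upper bound | Lower bound (this paper) |
|---|---|---|
| Gradient descent | $\kappa$ [4] | |
| (5.1), two fixed index sets | $\sqrt{nr\kappa}$ [15] | $\min\{\kappa,\sqrt{nr\kappa}\}$ |
| (5.1), any two fixed minimal exact constraints | | $\min\{\kappa,\sqrt{nr\kappa}\}$ |
| (5.1), the best two index sets for $X^*$ | $\sqrt{nr\kappa}$ [15] | $\min\{\kappa,\sqrt{n\kappa/\log(n/r)}\}$ |

Li and Lin noted that their bound improves on that of gradient descent when $\kappa\gtrsim nr$. The table shows that this threshold is necessary for every pair of fixed constraints and every schedule. They also described a condition on the iterates under which $n$ disappears from the rate [15, Section 4.1.1]. By Theorem 5, such a rate cannot hold for all $f$ and all nearby initializers.

## 6 Conclusions

Removing the rotations of a rank $r$ factorization by a fixed convex constraint costs a factor $\Theta(nr)$ in the condition number. The positive definite block constraint is already optimal. Neither a fixed preconditioner nor alternation with restarts recovers dimension-free acceleration.

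Two questions remain.

1. Can $\log^2(2/\delta)$ in Theorem 1 be replaced by $\log(2/\delta)$? By (4.2), no smaller power is possible.
2. Does the order $nr$ persist for constraints that are not exact but contain a factor of most random targets? Our proof uses exactness in Lemma 4.

## Appendix A

*Proof of Lemma 2.* By Sard's theorem, almost every $X\in\mathcal M$ is a regular value of $\pi$ restricted to the rank $r$ matrices in $\mathcal L$. We consider only such $X$.

If $\dim\mathcal L=d$, the derivative at each factor is invertible, so $\mathcal L\cap\mathcal V_U=\{0\}$. The relative boundary of $\Omega$ is a null set in $\mathcal L$, so its image is null in $\mathcal M$. This proves (a).

Now let $\dim\mathcal L>d$, and write $\Omega^\circ$ for the relative interior. For an open ball $\mathcal B$ in $\mathcal L$, let $\mathcal E_{\mathcal B}$ be the set of regular values in $\pi(\Omega\cap\mathcal B)\setminus\pi(\Omega^\circ\cap\mathcal B)$. This is a Borel set, and we claim that it is null.

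Let $X=\pi(U)\in\mathcal E_{\mathcal B}$ with $U\in\Omega\cap\mathcal B$. The set $\Omega^\circ\cap\mathcal B$ contains a ball with some center $U+H$ and radius $\rho$. By convexity, it contains the ball with center $U+tH$ and radius $t\rho$ for $0<t\le1$.

In suitable smooth coordinates near $U$ and $X$, the map $\pi$ is a linear projection. So for small $t$, the complement of $\mathcal E_{\mathcal B}$ contains a ball of radius proportional to $t$ within distance $O(t)$ of $X$. Thus no point of $\mathcal E_{\mathcal B}$ is a density point, and the claim follows from Lebesgue's density theorem.

Discard the sets $\mathcal E_{\mathcal B}$ for a countable base of balls. For any remaining $X$, each factor $U\in\Omega$ is a limit of factors of $X$ in $\Omega^\circ$. Near each of those, the factors form a manifold of positive dimension inside $\Omega$. So $U$ is not an isolated factor, and $D_\Omega(U)=\infty$. ∎

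## Appendix B

We use two known results.

**Lemma 8.**

(a) (FKG inequality, see [14].) Suppose that a probability density $p$ on $\mathbb R^m$ satisfies $p(x\vee y)p(x\wedge y)\ge p(x)p(y)$. Then coordinatewise nondecreasing functions are nonnegatively correlated under $p$.

(b) (Aomoto [2].) Let $b\ge0$. Under the density proportional to $\prod_{i<j}|y_i-y_j|\prod_i(1-y_i)^b$ on $(0,1)^m$,
$$\mathbb E_0[y_1\cdots y_l]=\prod_{i=1}^l\frac{m+2-i}{2b+2m+3-i}.$$

*Proof of Theorem 4.* Fix $S$, and let $m=r-1$ and $b=(n-2r-1)/2$. Then $2b+2m+3=n$. Let $y_1<\dots<y_m$ be the $m$ largest squared cosines, so that $y_1=\alpha_{r-1}^2$.

Pass to eigenvalues in Lemma 1(c) and integrate out the smallest. The density of $y$ on $(0,1)^m$ is proportional to $p(y)\phi(y)$, where
$$p(y)\propto\prod_{i<j}(y_j-y_i)_+\prod_iy_i(1-y_i)^b,\qquad\phi(y)=h(y)\prod_iy_i^{-1/2},$$
$$h(y)=\int_0^\infty x^{-1/2}(1-x)_+^b\prod_i(1-x/y_i)_+\,dx .$$
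The function $h$ is nondecreasing in each coordinate. A change of variable gives $h(sy)\le\sqrt s\,h(y)$ for $s\ge1$. Multiplying one coordinate by $s$ therefore multiplies $h$ by at most $\sqrt s$, so $\phi$ is nonincreasing in each coordinate.

Each factor of $p$ satisfies the inequality in Lemma 8(a), and hence so does $p$. It follows that $\mathbb P(y_1>t)\le\mathbb P_p(y_1>t)$.

For $0<t<1$, the substitution $y_i=t+(1-t)y_i'$ gives
$$\mathbb P_p(y_1>t)\le(1-t)^{m(n-r-1)/2}\ \frac{\mathbb E_0\prod_i(t+y_i)}{\mathbb E_0\prod_iy_i}.$$
By Lemma 8(b), the last ratio equals
$$\sum_{l=0}^m\binom mlt^l\prod_{i=m-l+1}^m\frac{n-i}{m+2-i}\le\sum_{l\ge0}\frac{(mnt)^l}{(l!)^2}\le e^{2\sqrt{mnt}}.$$
Put $u=mnt$. Since $n-r-1\ge n/2$, we obtain
$$\mathbb P\Big(\alpha_{r-1}^2>\frac u{n(r-1)}\Big)\le e^{2\sqrt u-u/4}\le e^{8-u/8}.$$
This bound is trivial for $t\ge1$. There are at most $(en/r)^r$ index sets. Take $u=8\big(8+r\log(en/r)+\log(1/\delta)\big)$, and apply the union bound, Lemma 2 and (4.1). ∎

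## Appendix C

*Proof of Lemma 7.* The case $s=0$ is trivial, so let $0<s\le1$. Write $u_k,v_k,z_k$ for the scalar iterates, with $u_0=z_0=1$. The standard energy inequality for (5.1) ([22, Proposition 1]; see also [15, Lemma 4]) reads
$$\frac{s\,u_{k+1}^2}{\theta_k^2}+z_{k+1}^2\le1\qquad(k\ge0).$$
Thus $|z_k|\le1$. Since $u_k$ and $v_k$ are convex combinations of $z_0,\dots,z_k$, we also have $|u_k|,|v_k|\le1$. With $y=s/\theta_k^2$, the same inequality gives $u_{k+1}\ge-y^{-1/2}$.

The recursion for $\theta_k$ gives $\sum_{i\le k}1/\theta_i=1/\theta_k^2$ and $1/\theta_k\le k+1$. Since $z_{i+1}=z_i-sv_i/\theta_i$, we get $z_i\ge1-y$ for all $i\le k+1$. Therefore
$$u_{k+1}\ge1-y\ge1-(k+1)^2s .$$
If $y\le9/5$, then $1-y\ge-4/5$. Otherwise $-y^{-1/2}>-4/5$. ∎

## References

[1] P.-A. Absil, A. Edelman and P. Koev. On the largest principal angle between random subspaces. *Linear Algebra Appl.*, 2006.

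[2] K. Aomoto. Jacobi polynomials associated with Selberg integrals. *SIAM J. Math. Anal.*, 1987.

[3] H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 2013.

[4] S. Bhojanapalli, A. Kyrillidis and S. Sanghavi. Dropping convexity for faster semi-definite optimization. *COLT*, 2016.

[5] S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 2003.

[6] C. Cui and G. Xu. Identifiability and inference for generalized latent factor models. arXiv:2508.05866.

[7] C. Cui and G. Xu. Convexity in disguise: a theoretical framework for nonconvex low-rank matrix estimation. arXiv:2605.05446.

[8] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

[9] N. Dewaele and N. Vannieuwenhoven. Which constraints of a numerical problem cause ill-conditioning? arXiv:2305.11547.

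[10] A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.

[11] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 1962.

[12] J. Geweke and G. Zhou. Measuring the pricing error of the arbitrage pricing theory. *Rev. Financ. Stud.*, 1996.

[13] R. Horn and C. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013. (Polar decomposition and converse interlacing.)

[14] S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.*, 1980.

[15] H. Li and Z. Lin. Provable accelerated gradient method for nonconvex low rank optimization. arXiv:1702.04959.

[16] Y. Luo and N. García Trillos. Nonconvex matrix factorization is geodesically convex: global landscape analysis for fixed-rank matrix optimization from a Riemannian perspective. arXiv:2209.15130.

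[17] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[18] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[19] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[20] A. M. Neuman, Y. Xie and Q. Sun. Restricted Riemannian geometry for positive semidefinite matrices. arXiv:2105.14691.

[21] M. Rudelson and R. Vershynin. The least singular value of a random square matrix is $O(n^{-1/2})$. *C. R. Math.*, 2008. (Its use of dual basis vectors as test vectors is a scalar precursor of the averaging in Section 3.)

[22] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Technical report, 2008.

[23] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.
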